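# Sharp coupling thresholds for self-sustained activity and ISI synchronization of excitable elements on undirected networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study excitable leaky integrate-and-fire neurons that exchange excitatory pulses with a common delay, in discrete time, on arbitrary finite undirected networks. We assume that the gap $\Delta$ between rest and the threshold $\theta$ satisfies $2\Delta<\theta e^{-2\tau_D/\tau_m}$, as in the simulations of Piedrahita, Mazo, Floría and Moreno. We prove that all activity fails unless the largest eigenvalue of the coupling matrix exceeds $2\Delta$, and that this constant is optimal. With the couplings $g_i=c/k_i$, those authors observed states in which all neurons have the same mean inter-spike interval (ISI). We determine exactly when the existence of such a state is independent of the network. For $c\le2\Delta$ no network has one. From an explicit value $c_+$ onwards every network has one, with an ISI of at most two steps. In between both cases occur, and telling them apart is NP-hard for each fixed $c$, with one possible exceptional value. For the simulated parameters the two thresholds are $0.3$ and $0.8882$.

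## I. Introduction

The collective behavior of threshold elements has been studied for decades, and the few results valid for whole classes of networks rest on some symmetry or normalization of the couplings. Goles and Olivos showed that symmetric threshold networks end in cycles of length at most two [1]. Hopfield and Herz found a Lyapunov function for nonleaky integrate-and-fire oscillators with normalized couplings [2]. Normalization also guarantees a synchronous state of delay-coupled oscillators [3]. Excitable neurons are different, because they cannot fire on their own and exact synchrony can switch them off. Their self-sustained activity has been analyzed on rings with shortcuts [4,5] and on complete graphs [6]. On general networks it has been related to pacemaker loops [7], to topological barriers in automata [8] and, for stochastic automata, to a largest eigenvalue [9]. We know of no sharp criterion covering all undirected networks of deterministic neurons with leak, reset and delay.

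Piedrahita, Mazo, Floría and Moreno [10] placed the neurons of Ref. [4] on scale-free networks. When the pulses received by a neuron of degree $k_i$ have strength $c/k_i$, the degree cancels from their mean-field equations. For selected initial conditions they found that all neurons fire with the same mean ISI. They called this *ISI synchronization* and left open what guarantees it.

Here we ask for which values of $c$ the network really is irrelevant to the existence of such a state. Under assumption (2) below, the answer is $c\le 2\Delta$ and $c\ge c_+$ (Theorem 2). The lower threshold is a case of a sharp spectral bound for arbitrary positive couplings $g_i$ (Theorem 1). We also show that, at weak normalized coupling, no network synchronizes with an ISI a full step shorter than that of the best ring (Theorem 3).

## II. Model

A *network* is a finite simple undirected graph without isolated nodes. It has $N$ nodes, adjacency matrix $a_{ij}$ and degrees $k_i$. Time is measured in units of the delay $\tau_D$. We write $\lambda=e^{-\tau_D/\tau_m}$, where $\tau_m$ is the membrane time constant. The resting potential is $I$, and $\Delta=\theta-I>0$. The dynamics of Ref. [10] is

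$$U_i(t+1)=\lambda V_i(t)+(1-\lambda)I+g_i\sum_j a_{ij}\chi_j(t),\qquad g_i>0. \tag{1}$$

If $U_i(t)\ge\theta$, the neuron fires: $\chi_i(t)=1$ and $V_i(t)=0$. Otherwise $\chi_i(t)=0$ and $V_i(t)=U_i(t)$.

At $t=0$ any set of neurons may fire and be reset, while the others have arbitrary potentials below $\theta$. The resulting solution is called an *orbit*. This covers the outcome of every finite sequence of stimuli applied on the time grid.

Throughout the paper we assume

$$\theta\lambda^2>2\Delta. \tag{2}$$

The parameters of Ref. [10] are $\theta=1$, $I=0.85$ and $\lambda=e^{-0.1}$, for which (2) reads $0.819>0.3$.

## III. Basic definitions and notation

An orbit is *ISI-synchronized*, with common ISI $T<\infty$, if

$$\lim_{t\to\infty}\frac1t\sum_{s<t}\chi_i(s)=\frac1T\qquad\text{for every }i.$$

A network *synchronizes* if it has such an orbit. Four values of the coupling will appear:

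$$c_-=2\Delta,\qquad c_2=\Delta+I\lambda^2,\qquad c_+=\frac{2c_2}{1+\lambda},\qquad c_1=\Delta+I\lambda .$$

Assumption (2) gives $I\lambda^2>\Delta$, and hence $c_-<c_2<c_+<c_1$. For the parameters above these values are $0.3$, $0.8459$, $0.8882$ and $0.9191$.

The *weight* of a set of neighbors of $i$ is $g_i$ times its size. If $i$ fires at time $t$ and not again before $t+n$, then by (1) it fires at $t+n$ exactly when

$$g_i\sum_j a_{ij}\sum_{s=t}^{t+n-1}\lambda^{t+n-1-s}\chi_j(s)\ \ge\ \Delta+I\lambda^n. \tag{3}$$

We use three elementary rules. The last two concern $g_i=c/k_i$.

**(R1)** A spike at time $t\ge1$ requires neighbors of total weight greater than $(1-\lambda)\Delta$ to fire at $t-1$. This follows from $V_i(t-1)<\theta$. We call these neighbors its *triggers*.

**(R2)** If $c<c_1$, no ISI equals 1, by (3).

**(R3)** Let $c<c_1$, and let $f_i(t)$ be the fraction of neighbors of $i$ that fire at $t$. A spike of $i$ at $t$ is followed by one at $t+2$ exactly when

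$$\lambda f_i(t)+f_i(t+1)\ge c_2/c. \tag{4}$$

By (R2), $f_i(t)+f_i(t+1)\le1$. Thus for $c<c_2$ every ISI is at least 3. For $c<c_+$ the right side of (4) exceeds $(1+\lambda)/2$. A neuron of degree two can then fire at $t$ and $t+2$ only if both its neighbors fire at $t+1$.

## IV. Activity failure (arbitrary couplings)

Let $\Lambda$ be the largest eigenvalue of the matrix $(g_ia_{ij})$. It is also the largest eigenvalue of the similar, symmetric matrix $S_{ij}=\sqrt{g_ig_j}\,a_{ij}$.

**Theorem 1.** *Assume (2). If $\Lambda\le2\Delta$, every orbit has finitely many spikes. If $\Lambda\le2(1-\epsilon)\Delta$ with $0<\epsilon<1$, no spike occurs after time $C\ln(Ng_{\max}/g_{\min})$, where $C$ depends only on $\epsilon$ and $\lambda$. The constant $2\Delta$ cannot be increased.*

A long *directed* ring sustains activity as soon as $\Lambda>\Delta$. The extra factor two arises because a pulse sent back to the neuron that triggered it is largely wasted. For elements that switch on only once, the same factor appears in Morris's bound on the contagion threshold [11]. Our neurons fire repeatedly, at unequal rates, and add up pulses over time. The following inequality controls all these effects.

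For $0<\mu\le1$ and finitely supported sequences on $t\ge0$, put

$$(Kx)(t)=\sum_{s<t}\mu^{t-1-s}x(s),\qquad E(x)=\|x\|^2+\frac2\mu\langle x,Kx\rangle .$$

**Lemma 1.** *If $x,y\ge0$, then $\langle x,Ky\rangle+\langle y,Kx\rangle\le\sqrt{E(x)E(y)}$.*

*Proof.* Define the sequences

$$p=Ky-\mu^{-1}Kx,\qquad q=Kx-\mu^{-1}Ky,\qquad m=\max(p,q,0).$$

Let a prime denote the value at the next time step. We claim that at each time

$$m'^2\le m^2+x^2+y^2-2xp-2yq. \tag{5}$$

By symmetry suppose that $q\le p$. Since $p+q\le0$, we have $q\le0$. Also $p+\mu q=(\mu-\mu^{-1})Kx\le0$. Hence $q\le\mu q\le-m$, and

$$p'=\mu p+y-x/\mu\le m+y-x,\qquad q'=\mu q+x-y/\mu\le-(m+y-x).$$

It follows that

$$m'^2\le(m+y-x)^2\le m^2+x^2+y^2-2xm+2ym.$$

This implies (5), because $p\le m\le -q$.

Summing (5) over time, with $m(0)=0$, gives

$$2\langle x,Ky\rangle+2\langle y,Kx\rangle\le E(x)+E(y).$$

Now replace $(x,y)$ by $(\kappa x,y/\kappa)$ and minimize over $\kappa>0$. ∎

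*Proof of Theorem 1.* Set $U_i(0)=\theta$, so that $V_i(t)\le U_i(t)-\theta\chi_i(t)$ for all $t\ge0$. Let $z_i(t)=\sum_{0\le s<t}\lambda^{t-1-s}\chi_i(s)$. Iterating (1) gives

$$U_i(t)-I\le\Delta\lambda^t+g_i\sum_ja_{ij}z_j(t)-\theta\lambda z_i(t).$$

Therefore, whenever $i$ fires at $t$,

$$\Delta+\theta\lambda z_i(t)\le\Delta\lambda^t+g_i\sum_ja_{ij}z_j(t). \tag{6}$$

Take $1\le\rho<\lambda^{-1/2}$ and $\mu=\rho\lambda$. Put $y_i(t)=\rho^t\chi_i(t)/\sqrt{g_i}$ for $t\le t_{\max}$, and $y_i(t)=0$ afterwards. Multiplying (6) by $\rho^{2t}/g_i$ and summing over all spikes up to $t_{\max}$, we get

$$\sum_i\Big[\Delta\|y_i\|^2+\theta\mu\langle y_i,Ky_i\rangle\Big]\le B+\rho\sum_{i,j}S_{ij}\langle y_i,Ky_j\rangle,\qquad B=\frac{\Delta}{1-\rho^2\lambda}\sum_i\frac1{g_i}.$$

By the symmetry of $S$ and Lemma 1, the double sum is at most

$$\frac12\sum_{i,j}S_{ij}\sqrt{E(y_i)E(y_j)}\le\frac\Lambda2\sum_iE(y_i).$$

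Thus, uniformly in $t_{\max}$,

$$\Big(\Delta-\frac{\rho\Lambda}2\Big)\sum_i\|y_i\|^2+\Big(\rho\theta\lambda-\frac\Lambda\lambda\Big)\sum_i\langle y_i,Ky_i\rangle\le B. \tag{7}$$

Let $\Lambda\le2\Delta$ and $\rho=1$. The first coefficient in (7) is nonnegative, and the second is positive by (2). If the activity never stopped, (R1) would give a spike at every step. In every block of $N+1$ steps some neuron would then fire twice, adding at least $\lambda^N/g_{\max}$ to the second sum. This contradicts (7).

If $\Lambda\le2(1-\epsilon)\Delta$, take $\rho=\min\{(1-\epsilon)^{-1/2},\lambda^{-1/3}\}$. A spike at time $t$ then implies

$$\rho^{2t}\le \frac{g_{\max}B}{\Delta(1-\sqrt{1-\epsilon})},$$

which is the stated bound. Optimality follows from the rings of Theorem 3 below, for which $\Lambda=c$. ∎

## V. Inhomogeneous couplings

From now on $g_i=c/k_i$.

**Theorem 2.** *Assume (2).*

*(a) If $c\le c_-$, no network sustains activity, and so none synchronizes.*

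*(b) If $c\ge c_+$, every network synchronizes. The orbit is reached from rest by stimulating one set of neurons, which can be found in polynomial time. All its ISIs equal 2 if $c<c_1$, and 1 otherwise.*

*(c) If $c_-<c<c_+$, some connected networks of minimum degree two synchronize and others do not.*

*(d) For each fixed $c\in(c_-,c_+)$ other than $c_2$, it is NP-hard to decide whether a given network synchronizes. Here nodes of degree one are allowed.*

The rows of the coupling matrix sum to $c$, so $\Lambda=c$ and (a) follows from Theorem 1. The other parts are proved in Secs. V.A–V.D.

### A. Waves and the shortest common ISI

Assign phases $\phi_i\in\mathbb Z_\ell$, with $\ell\ge3$, so that adjacent phases differ by $0$ or $\pm1$. Let $w_i^{\pm}$ be the weight of the neighbors of $i$ with phase $\phi_i\pm1$.

**Lemma 2.** *Let $c<c_2$. If $w_i^-+\lambda^{\ell-2}w_i^+\ge\Delta+I\lambda^\ell$ for all $i$, there is an orbit in which each $i$ fires exactly at the times $t\equiv\phi_i \pmod\ell$.*

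*Proof.* Prescribe these spikes at all integer times and compute each potential from the last reset. A neuron receives pulses only 1, 2 and $\ell$ steps after its spike. At the first two steps its potential is at most $I(1-\lambda^2)+c<\theta$. It cannot reach threshold at a step without pulses. At step $\ell$ it does so, by (3). ∎

For $c_-<c<c_2$, define

$$F(n)=2(\Delta+I\lambda^n)-c(1+\lambda^{n-2})=(2I\lambda^2-c)\lambda^{n-2}-(c-2\Delta).$$

This function is convex and decreasing, and it vanishes at

$$T_*=2+\frac{\tau_m}{\tau_D}\ln\frac{2I\lambda^2-c}{c-2\Delta}>2 .$$

The number $T_*$ is the recovery time of a neuron on a ring when the returning pulse is taken into account (cf. Refs. [4,5]). It turns out to constrain every network.

**Theorem 3.** *Assume (2) and $c_-<c<c_2$. Every orbit on every network satisfies*

$$\limsup_{t\to\infty}\frac{\sum_ik_i\sum_{s<t}\chi_i(s)}{t\sum_ik_i}\le\frac1{T_*}.$$

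*In particular, a common ISI is at least $T_*$. For every integer $\ell\ge T_*$, the ring of $\ell$ neurons synchronizes with common ISI $\ell$.*

*Proof.* The statement on rings is Lemma 2 with $w_i^\pm=c/2$.

For the bound, consider the spikes up to time $t$ of two adjacent neurons. For such a spike $s$, let $n(s)$ be the time to the next spike of the same neuron. Let $d(s)$ be the time to the first strictly later spike of the other neuron. Either is $\infty$ if there is no such spike up to time $t$. Put $e(s)=\lambda^{d(s)-1}$.

If $d(s)<n(s)$, let $s'$ be that later spike of the other neuron. Then $d(s)+d(s')=n(s)$, so

$$e(s)+e(s')\le1+e(s)e(s')=1+\lambda^{n(s)-2}.$$

The map $s\mapsto s'$ is injective. Extend it in any way to a permutation of all the spikes of the pair. For the remaining spikes $d(s)\ge n(s)$, so $e(s)+e(s')\le 1+\lambda^{n(s)-2}$ still holds. Summing gives

$$2\sum_se(s)\le\sum_s\big(1+\lambda^{n(s)-2}\big). \tag{8}$$

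Now multiply (3) by $k_i$ and sum over all ISIs completed by time $t$. Along each edge, a spike $s$ contributes at most $c\,e(s)$. Apply (8) to every edge, and note that each neuron has at most one more spike than it has ISIs. The result is

$$\sum_ik_i\sum_{\text{ISIs }n\text{ of }i}F(n)\le cM,\qquad M=\sum_ik_i .$$

Let $Z$ be the number of ISIs, those of neuron $i$ being counted $k_i$ times. Their mean length is at most $Mt/Z$, so Jensen's inequality gives $Z\,F(Mt/Z)\le cM$. Any positive limit point $r$ of $Z/(Mt)$ therefore has $F(1/r)\le0$, that is, $r\le1/T_*$. ∎

### B. Coherent oscillations on every network

For $c_2\le c<c_1$ put

$$\sigma=\frac{1-c_2/c}{1-\lambda}.$$

Then $\sigma\ge1/2$ exactly when $c\ge c_+$. Call a partition of the neurons into two sides a *$\sigma$-partition* if each neuron $i$ has at most $\sigma k_i$ neighbors on its own side.

**Lemma 3.** *Let $c_2\le c<c_1$. Starting from rest, stimulating one side of a $\min(\sigma,1/2)$-partition makes the two sides fire alternately forever. Conversely, if a network synchronizes with common ISI 2, it has a $\sigma$-partition.*

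*Proof.* At $t=1$ each neuron of the other side receives weight at least $c/2>\Delta$ and fires. The stimulated side is silent by (R2). While the sides alternate, condition (4) for a neuron with a fraction $f$ of its neighbors on its own side reads $\lambda f+1-f\ge c_2/c$. This is $f\le\sigma$, so the alternation continues.

Conversely, suppose that all rates equal $1/2$. By (R2), the times $t$ with $\chi_i(t)=\chi_i(t+1)=0$ have density zero for each $i$. Hence there are four consecutive steps on which all neurons alternate. Divide the neurons according to the parity of their spikes in this window, and apply (4). ∎

*Proof of Theorem 2(b).* Every finite graph has a $1/2$-partition, by a classical argument [12]. As long as some node has most of its neighbors on its own side, move it to the other side. Each move increases the number of edges between the sides, so there are at most as many moves as edges. Lemma 3 now settles $c_+\le c<c_1$. For $c\ge c_1$, stimulate all neurons and use (3) with $n=1$. ∎

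For these period-two oscillations, $c_+$ is also the exact threshold on random scale-free networks.

**Proposition 4.** *Assume (2) and $c<c_+$. Consider the configuration model with $p(k)\propto k^{-\gamma}$ on $2\le k\le\sqrt N$, where $2<\gamma\le3$. Erase loops, repeated edges and isolated nodes. With probability tending to one, no orbit has common ISI 2.*

*Proof.* By (R3) we may assume $c\ge c_2$. Since $\sigma<1/2$, a $\sigma$-partition separates a node of degree two from both its neighbors. This is impossible in a triangle containing two nodes of degree two.

Let $X$ count such triangles whose third node has between 3 and $D$ stubs, for fixed $D$. Let $\pi_k$ be the limit of $kp(k)/\langle k\rangle$. Counting pairs of stubs at the third node gives

$$\mathbb EX\to m_D=\tfrac12\pi_2^2\sum_{k=3}^D(k-1)\pi_k .$$

Two such triangles can share only their third node, and these pairs contribute $O(1/N)$. Thus $\mathbb E[X(X-1)]\to m_D^2$. Chebyshev's inequality gives $\limsup_N\mathbb P(X=0)\le1/m_D$. Finally, $m_D\to\infty$ as $D\to\infty$, because $\gamma\le3$. ∎

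### C. A network that cannot synchronize

*Proof of Theorem 2(c).* Long rings synchronize for $c_-<c<c_2$ by Theorem 3. Even rings do so for $c_2\le c<c_+$ by Lemma 3.

For the negative example, take $n$ triangles that share a single hub $h$. Take also two nodes $b,b'$, each joined to the same $n$ new *middle* nodes. Join one middle node to $h$. Choose $n\ge2$ so large that

$$\frac cn\le(1-\lambda)\Delta,\qquad \frac{n(1+\lambda)+1}{2n+1}<\frac{c_2}{c}. \tag{9}$$

This is possible because $c<c_+$. Suppose that an orbit has common ISI $T$.

**(i) The nodes $b,b'$ exclude $T=3$.** By (R1) and (9), a spike of $b$ or $b'$ at $t\ge2$ has a trigger of degree two. That trigger requires a spike of $b$ or $b'$ at $t-2$. The times at which at least one of $b,b'$ fires therefore eventually form a union of parity classes, of density $1/2$ or $1$.

The two nodes receive identical inputs. If they ever fire together, they have identical spikes afterwards. Otherwise their rates add up to that density. In either case $T\in\{1,2,4\}$.

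**(ii) The hub forces $T=3$.** A spike of $h$ at $t\ge3$ has a trigger $u$ in some triangle $huv$. Suppose that $h$ did not fire at $t-2$. Then $v$ did, and a trigger of $v$ fired at $t-3$. That trigger cannot be $u$, since by (R3) spikes of $u$ at $t-3$ and $t-1$ require $h$ to fire at $t-2$. Hence $h$ fired at $t-3$. So all ISIs of $h$ are 2 or 3.

If none equals 2, then $T=3$. Otherwise let $h$ fire at $t$ and $t+2$. By (4) and (9), the two outer nodes $u,v$ of some triangle both fire at $t+1$. By symmetry they have identical spikes from then on. By (R2) they cannot trigger each other, so each later spike of $u$ comes one step after a spike of $h$. By (R3), $u$ has no further ISI equal to 2.

Thus, for every later ISI of $h$ equal to 2, the node $u$ fails to follow one of its two spikes. Each spike belongs to at most two ISIs, and $u$ and $h$ have equal rates. So these ISIs have density zero, and again $T=3$. This contradicts (i). ∎

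### D. Hardness between the thresholds

We prove Theorem 2(d) by two reductions. Each produces a connected network from a connected input graph $H$. Spiking networks with freely chosen weights and delays can perform general computations [13], but here only the undirected graph can be chosen. A *leaf* is a node of degree one.

#### 1. The range $c_2<c<c_+$

It is NP-complete to decide whether a graph $H$ of maximum degree four has a two-coloring in which each node has at most one neighbor of its own color [14].

In this range $0<\sigma<1/2$. Attach a new triangle $v_0uu'$ to one node $v_0$ of $H$. Add leaves until $\lfloor\sigma k_i\rfloor$ equals 2 at $v_0$, and equals 1 at $u'$ and at the other nodes of $H$. None of these values is exceeded initially, and $u'$ receives at least one leaf. The node $u$ keeps degree two. Finally, turn one leaf of $u'$ into a hub $h$ by giving it $n$ leaves of its own, where $c/n\le(1-\lambda)\Delta$.

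By (R1), a spike of $h$ at $t\ge2$ has a leaf among its triggers, so $h$ also fired at $t-2$. With (R2), this forces any common ISI to be 2. By Lemma 3, the network synchronizes exactly when it has a $\sigma$-partition.

In such a partition $u$ is opposite to both $v_0$ and $u'$. So $u'$ is one of the two same-side neighbors allowed to $v_0$, and the restriction to $H$ is a coloring of the required kind. Conversely, such a coloring extends to a $\sigma$-partition: put $u'$ with $v_0$, put $u$ opposite, and alternate along the attached trees.

#### 2. The range $c_-<c<c_2$

We reduce from 3-colorability, which is NP-complete [15]. In this range every ISI is at least 3.

**Wires.** A *wire* of length $L$ is a path $v_0,\dots,v_L$ whose interior nodes have degree two. It is a *loop* if $v_0=v_L$. Suppose that $v_1$ fires at a large time $t$. There are two possibilities.

- The node $v_0$ fired at $t-1$. We call the pulse returned to $v_0$ an *echo*.
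- It did not. Since no ISI equals 2, (R1) shows inductively that $v_j$ fired at $t+1-j$ for $1\le j\le L$. The pulse reaches $v_0$ exactly $L$ steps after a spike of $v_L$, and we call it an *arrival*.

Leaves send only echoes. The two ends of a loop cannot deliver arrivals simultaneously, because a node near its middle would have an ISI of 1 or 2.

**Construction.** Fix rational multiples $\omega_1,\omega_2$ of $c$ with

$$0<2\omega_2\le(1-\lambda)\Delta,\qquad \omega_1+\lambda\omega_2<\Delta<\omega_1+\omega_2 .$$

Then $\omega_1+2\omega_2<2\Delta<c$. Let $\ell$ be a large multiple of 3, independent of $H$, and put $\eta=I\lambda^\ell$. Fix a rational multiple $w$ of $c$ in $[\Delta+\eta,\Delta+2\eta]$.

For each node $x$ of $H$ create a neuron $x$, called a *clock*. For each edge $xy$, with its ends in a chosen order, create a *detector* $z$. Join $z$ to the clocks by

- wires of length $\ell$ to $x$, of total weight $\omega_1$ at $z$;
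- wires of length $4\ell/3$ to $y$, of total weight $\omega_2$ at $z$;
- wires of length $5\ell/3$ to $y$, of total weight $\omega_2$ at $z$.

The remaining neighbors of $z$ are leaves.

Give each clock loops of length $\ell$ and leaves. Choose their numbers so that the loops have total weight $w$, counting one end of each, and the wires to detectors have total weight at most $(1-\lambda)\eta$ at the clock. This is possible for large $\ell$, since $c>2\Delta$. The size of the network is linear in that of $H$.

**A coloring gives synchronization.** Give the clocks phases $0,\ell/3,2\ell/3$ in $\mathbb Z_\ell$ according to their colors. Give the detector of $xy$ the phase of $x$, and give each leaf the phase of its neighbor plus one.

Consider a wire of length $L\ge\ell$ from a clock of phase $\phi$ to a node of phase $\phi'$, with $0\le\phi,\phi'<\ell$. Give its $j$th node the phase $\phi+j$ if $\phi'\equiv\phi+L$, and the phase $\min(\phi+j,\phi'+L-j)$ otherwise. Adjacent phases then differ by at most one.

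The weight $w_i^-$ is at least $c/2$ at leaves and at interior nodes of wires. It is at least $w$ at clocks. At detectors it is at least $\omega_1+\omega_2$, because the coloring is proper. For large $\ell$ all these weights are at least $\Delta+\eta$, so Lemma 2 applies.

**Each clock fires once per period.** Conversely, take an ISI-synchronized orbit and consider large times. An echo cannot trigger a spike, since no ISI equals 2. At a clock, the wires to detectors are too weak to satisfy (R1) alone. So each spike of a clock needs an arrival on a loop, and hence a spike of the same clock $\ell$ steps earlier. Its spike train is therefore eventually $\ell$-periodic.

Let $t_j$ be its spike times, and put $e_j=\lambda^{t_j-t_{j-1}-2}$. By periodicity, arrivals on its loops occur only at the times $t_j$. Let $w_j\le w$ be their weight at $t_j$. The neighbors that delivered arrivals at $t_{j-1}$ cannot echo that spike, as they would have an ISI of 2. Its echo therefore has weight at most $c-w_{j-1}$. The wires to detectors contribute at most $\eta$ to (3). Consequently

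$$\Delta+I\lambda^2e_j\le w_j+(c-w_{j-1})e_j+\eta .$$

Sum this over many periods. Apart from boundary terms, $w_j$ has the coefficient $1-e_{j+1}\ge0$, so it may be replaced by $w$. If $\bar e$ is the mean of the $e_j$, we obtain

$$(c_2-c)\,\bar e\le(w-\Delta)(1-\bar e)+\eta\le3I\lambda^\ell .$$

With two or more spikes per period, convexity would give $\bar e\ge\lambda^{\ell/2}$, which is impossible for large $\ell$. So each clock $x$ eventually fires exactly at the times of one residue class $\phi_x$ modulo $\ell$.

**The detectors enforce a proper coloring.** At the detector $z$ of $xy$, arrivals from $y$ are too weak to satisfy (R1) alone. So $z$ fires only at times congruent to $\phi_x$, and its ISIs are at least $\ell$. Arrivals from $y$ occur only at times congruent to $\phi_y\pm\ell/3$, with weight at most $\omega_2$ each time. If $\phi_x\not\equiv\phi_y\pm\ell/3$, then at each late spike of $z$

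$$U_z\le I+c\lambda^{\ell-2}+\frac{\omega_1+\lambda\omega_2}{1-\lambda^{\ell/3}}<\theta$$

for large $\ell$, a contradiction. Hence $\phi_x-\phi_y\equiv\pm\ell/3$ on every edge. Taking $0\le\phi_x<\ell$, the map $x\mapsto\lfloor3\phi_x/\ell\rfloor$ is a proper 3-coloring of $H$. This completes the proof of Theorem 2. ∎

## VI. Discussion

Normalizing the pulses by the degree removes the network from the mean-field equations at every coupling. Under assumption (2), it makes the existence of ISI synchronization independent of the network only outside the interval $(c_-,c_+)$. Inside it, apart from the value $c_2$ that our reductions do not cover, no polynomial-time criterion can characterize the networks that synchronize unless $\mathrm P=\mathrm{NP}$.

The simulations of Ref. [10] used $c=0.89$ and $c=0.90$, both just above $c_+\approx0.8882$. At those couplings every network, whatever its size and heterogeneity, has an initial firing set for which the variance of the ISIs is exactly zero. At $c=0.88$ this is false for some networks of minimum degree two.

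Our results concern the existence of states. The orbit that exists on every network has ISI at most 2, whereas the simulated oscillations are slower, and we have not determined which orbit a typical stimulus selects. Likewise, Theorem 1 is optimal over all networks, but the critical coupling of a particular network can be larger. It remains open for which $c<c_+$ large random scale-free networks synchronize with a common ISI greater than 2.

## References

[1] E. Goles and J. Olivos, Discrete Math. **30**, 187 (1980).

[2] J. J. Hopfield and A. V. M. Herz, Proc. Natl. Acad. Sci. USA **92**, 6655 (1995).

[3] M. Timme, F. Wolf, and T. Geisel, Phys. Rev. Lett. **89**, 258701 (2002).

[4] A. Roxin, H. Riecke, and S. A. Solla, Phys. Rev. Lett. **92**, 198101 (2004).

[5] H. Riecke, A. Roxin, S. Madruga, and S. A. Solla, Chaos **17**, 026110 (2007).

[6] M. Dipoppa, M. Krupa, A. Torcini, and B. S. Gutkin, *Splay states in finite pulse-coupled networks of excitable neurons*, arXiv:1201.3561.

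[7] P. McGraw and M. Menzinger, *Self-sustaining oscillations in complex networks of excitable elements*, arXiv:1009.0537.

[8] C. Fretter, A. Lesne, C. C. Hilgetag, and M.-T. Hütt, Sci. Rep. **7**, 42340 (2017).

[9] D. B. Larremore, W. L. Shew, and J. G. Restrepo, Phys. Rev. Lett. **106**, 058101 (2011).

[10] P. Piedrahita, J. J. Mazo, L. M. Floría, and Y. Moreno, *Pulse-coupled model of excitable elements on heterogeneous sparse networks*, arXiv:1703.02564.

[11] S. Morris, *Contagion*, Rev. Econ. Stud. **67**, 57 (2000).

[12] L. Lovász, Studia Sci. Math. Hungar. **1**, 237 (1966).

[13] W. Maass, Neural Comput. **8**, 1 (1996).

[14] L. Cowen, W. Goddard, and C. E. Jesurum, *Defective coloring revisited*, J. Graph Theory **24**, 205 (1997).

[15] M. R. Garey, D. S. Johnson, and L. Stockmeyer, Theor. Comput. Sci. **1**, 237 (1976).
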